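# Perfectly Fair Sequential Selection on Every Applicant Pool: The Exact Privacy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a decision maker who must fill a limited number of positions from a finite pool of applicants arriving in random order. The applicants' sensitive attributes are protected by $\epsilon$-local differential privacy. Khalili, Zhang, and Abroshan showed that perfect Equal Selection (ES) fairness can survive this protection when applicants form an infinite i.i.d. stream with a known distribution. We ask whether one rule can be perfectly fair on *every* finite pool whose group shares lie in given intervals, and we find the exact privacy threshold $\epsilon^*$ for large pools. Below it, no locally private rule succeeds, even an interactive one that decides after seeing the whole pool. Above it, a sequential rule using one randomized response per applicant is perfectly fair on every such pool. Its accuracy is asymptotically that of the best fair rule that knows the shares. For example, with equally qualified groups that each form at least a fraction $p\le 1/\sqrt8$ of the pool, $\epsilon^*=\operatorname{arcsinh}(1/p)$. The threshold is always strictly larger than the one for approximate fairness or for a trusted curator.

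## 1 Introduction

Supervised learning models are often used to fill a small number of positions from a sequence of applicants. Khalili, Zhang, and Abroshan [1] observed that the fairness notions of classification can exclude an entire group in this setting. They proposed *Equal Selection* (ES): a position should be as likely to go to a qualified member of one group as to a qualified member of the other. They also gave a sufficient condition for perfect ES when sensitive attributes are reported through randomized response.

Their guarantee is an average over an infinite i.i.d. stream whose distribution is known exactly, and they list the infinite horizon and the i.i.d. assumption as limitations. An employer faces one finite pool, and privacy hides its composition. A policy tuned to a minority share of 10% is generally unfair on a pool where the share is 12%. Estimating the share from noisy reports reduces the disparity but does not make it zero.

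We determine when the disparity can be made exactly zero on all pools in a given range at once. Our contributions are the following.

1. We find the exact privacy threshold for perfect ES on every pool, for any pre-trained model with finitely many outputs (Theorem 2). The impossibility covers all interactive locally private rules.
2. Above the threshold, we construct a sequential rule that fills $m=o(n)$ positions from $n$ applicants, is perfectly fair, and has asymptotically optimal accuracy on each pool.
3. We show that exactness and local privacy together have a cost that neither has alone (Theorem 3). If two equally qualified groups each form at least 49% of the pool, a trusted curator needs $\epsilon\approx0.04$, whereas a local rule needs $\epsilon\approx0.91$.
4. We identify the cause (Theorem 1). A bounded statistic of randomized responses that has mean exactly zero on an interval of shares must have mean almost zero on an explicit larger interval. Outside the larger interval it can follow any smooth profile.

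**Related work.** Cummings *et al.* [2] proved that pure differential privacy and exact fairness are incompatible with nontrivial accuracy in classification. Later finite-sample guarantees with private or noisy attributes allow a nonzero violation [3, 4, 5]. Ghoukasian and Asoodeh [6] design locally private mechanisms that reduce unfairness. Khalili *et al.* [7] obtain perfect fairness in batch selection with a trusted curator and a known distribution. We know of no earlier result on exact fairness for every finite pool under local privacy.

Fair online selection without privacy is studied in [8, 9]. Azize *et al.* [10] prove prophet inequalities under local privacy, where the goal is expected value.

Our proofs borrow several ideas. The reduction of interactive protocols to randomized response [11] is due to Kairouz, Oh, and Viswanath [12]. Duality and complex analysis were applied to bit-flip noise in work on population recovery [13, 14]. We use standard methods of weighted potential theory [15], and the weight that arises here also appears in last-passage percolation [16]. Exposing a random order backward to turn batch rules into an online rule follows Kesselheim *et al.* [17].

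Section 2 gives the model. Section 3 studies exact computation from randomized response, and Section 4 applies it to selection. Section 5 evaluates the thresholds. Proofs are in the appendix.

## 2 Model

A *pool* is a fixed list of $n$ applicants. Applicant $i$ has observable features, a private sensitive attribute $x_i\in\{0,1\}$, and a hidden qualification state. We assume no distribution over pools.

**Pre-trained supervised learning model.** A model maps the features of applicant $i$ to a *level* $b_i\in\{1,\dots,B\}$. The level may be a predicted label, a discrete score, or the pair of scores obtained from the two possible attributes. An applicant of level $b$ and group $a$ is qualified with known probability $r_{b,a}\in(0,1]$, independently of the selection process.

Let $n_b$ be the number of applicants of level $b$, and let $q_b$ be the share of group 1 among them. We call $q=(q_b)$ the *composition*. Fix $\nu\in(0,1/B)$ and intervals $I_b=[p_b,p_b']$ with $0<p_b<p_b'<1$. A pool is *admissible* if
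$$n_b\ge\nu n\ \text{ for all } b,\qquad q\in Q:=\prod_b I_b .$$
The decision maker knows $n$, $\nu$, and $Q$, but not $(n_b)$ or $q$.

**Selection procedure.** Applicants arrive in uniformly random order. A rule sees their levels and exchanges messages with them. Each applicant's messages depend only on her own data, her own randomness, and the transcript so far. The rule is *$\epsilon$-locally private* if changing one $x_i$ changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

Every rule must fill all $m$ positions. A *sequential* rule accepts or rejects each applicant on arrival. A *batch* rule may decide at the end.

Our constructions use only randomized response. Applicant $i$ reports $y_i$, which equals $x_i$ with probability $\theta=e^\epsilon/(1+e^\epsilon)$. Write $K(y|a)$ for this channel, and put
$$\rho=2\theta-1=\tanh(\epsilon/2),\qquad \sigma(q)=1-\theta+\rho q .$$
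Thus $\sigma(q)$ is the expected share of reported ones when the true share is $q$.

**Fairness metric.** For a given position, let $E_a$ be the event that it goes to group $a$, and let $\tilde Y=1$ mean that its holder is qualified. The *disparity* on a pool is
$$D=\Pr\{E_1,\tilde Y=1\}-\Pr\{E_0,\tilde Y=1\}.$$
Equivalently, $D$ is the expectation of $c_{b_i}(x_i)$ for the selected applicant $i$, where $c_b(1)=r_{b,1}$ and $c_b(0)=-r_{b,0}$.

**Definition 1 (Pool-wise ES).** A rule satisfies *pool-wise ES* if $D=0$ for every position and every admissible pool.

This implies the ES condition of [1] under every distribution on admissible pools, however correlated.

**Accuracy metric.** The accuracy on a pool is $\Pr\{\tilde Y=1\}$, averaged over the positions.

All asymptotic statements let $n\to\infty$ with $\epsilon$, $B$, $r$, $\nu$, and $Q$ fixed.

## 3 Exact Computation Using Randomized Response

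In this section there is one level, with interval $I=[p,p']$. Let $s$ be the number of reported ones, and define the debiased share $\hat q$ by $\sigma(\hat q)=s/n$. Let $P_j$ be the law of $s$ when $j$ applicants belong to group 1, and set
$$V_n=\operatorname{span}\{P_j: j/n\in I\}\subset\mathbb R^{n+1}.$$
A function of $s$ is *null* if it is orthogonal to $V_n$. In other words, it has mean zero on every pool with share in $I$.

**Definition 2 (Enlarged interval).** Let $\bar p=(p+p')/2$ and $\lambda=1-(p'-p)$. Define $I^\epsilon=[\bar p-w,\bar p+w]$, where
$$
w=\begin{cases}\dfrac{1-\lambda\rho}{2\rho}&\text{if }\lambda\le\rho,\\[3mm] \dfrac{\sqrt{(1-\lambda^2)(1-\rho^2)}}{2\rho}&\text{if }\lambda>\rho.\end{cases}\tag{1}
$$

In the first case, $I^\epsilon$ extends $I$ by $1/(e^\epsilon-1)$ on each side. In both cases it contains $I$ in its interior, and it may extend beyond $[0,1]$. However, $(1-\lambda^2)(1-\rho^2)\le(1-\lambda\rho)^2$ implies
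$$\sigma(I^\epsilon)\subset[\rho p,\ 1-\rho(1-p')]\subset(0,1).\tag{2}$$

**Theorem 1.**

(i) *If $q$ is in the interior of $I^\epsilon$, the law $\mathrm{Bin}(n,\sigma(q))$ is within $e^{-\Omega(n)}$ of $V_n$ in $\ell^1$.*

(ii) *Let $\chi:\mathbb R\to\mathbb R$ be smooth and bounded, with bounded derivatives, and suppose it vanishes on a neighborhood of $I^\epsilon$. For every integer $M\ge1$, the function $\chi(\hat q)$ is within $O(n^{-M})$ of a null function in $\ell^\infty$. The constant depends on $\chi$ only through that neighborhood and the bounds on its derivatives of orders $0,\dots,2M$.*

The usual estimator $\hat q$ can be negative, and truncating it introduces bias. Theorem 1 determines how far its range can be reduced without bias.

**Corollary 1.** *Let $J$ be a compact interval. Consider $\epsilon$-locally private estimators of the share that take values in $J$ and are exactly unbiased on every pool with share in $I$. For all large $n$, such an estimator exists if $I^\epsilon$ lies in the interior of $J$, and none exists if $I^\epsilon\not\subset J$.*

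## 4 Fair Selection on Every Pool

### 4.1 Fair selection with known composition

The *type* of an applicant is the pair $\tau=(b,y)$ of her level and report. For any $q$ with all $\sigma(q_b)\in(0,1)$, define
$$
d_{b,y}(q)=\frac{q_bK(y|1)r_{b,1}-(1-q_b)K(y|0)r_{b,0}}{q_bK(y|1)+(1-q_b)K(y|0)} .
$$
Define $\kappa_{b,y}(q)$ in the same way, with a plus sign between the two terms of the numerator. When attributes are independent with means $q_b$, these are the disparity and the accuracy of hiring type $\tau$. Let
$$
\mathrm{OPT}(q)=\max\Big\{\sum_\tau\alpha_\tau\kappa_\tau(q):\ \alpha\ge0,\ \sum_\tau\alpha_\tau=1,\ \sum_\tau\alpha_\tau d_\tau(q)=0\Big\}.\tag{3}
$$
This is the known-distribution, infinite-horizon problem of [1], written in terms of the law $\alpha$ of the hired type.

Put
$$\ell_b=\frac{r_{b,0}}{r_{b,0}+e^{\epsilon}r_{b,1}}\ <\ \ell_b'=\frac{r_{b,0}}{r_{b,0}+e^{-\epsilon}r_{b,1}} .$$
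Then $d_{b,1}$ has the sign of $q_b-\ell_b$, and $d_{b,0}$ has the sign of $q_b-\ell'_b$. Let $\mathcal F$ be the open set of $q$ at which the $d_\tau$ take both strict signs. Within the domain of $d$, membership in $\mathcal F$ means that $q_b>\ell_b$ for some $b$ and $q_{b'}<\ell'_{b'}$ for some $b'$.

On a compact subset of $\mathcal F$, any probability vector $\alpha$ can be made feasible by mixing in a mass $O(|\alpha\cdot d|)$ of a type of the opposite sign. Hence
$$\alpha\cdot\kappa(q)\le\mathrm{OPT}(q)+O(|\alpha\cdot d(q)|).\tag{4}$$
In particular, $\mathrm{OPT}$ is continuous on $\mathcal F$.

### 4.2 Fair selection with unknown composition

One might expect pool-wise ES to be possible whenever $Q\subset\mathcal F$. The correct condition uses the enlarged box $Q^\epsilon=\prod_bI_b^\epsilon$. Define
$$
\Delta(\epsilon)=\min\Big\{\max_b(\bar p_b-w_b-\ell_b),\ \max_b(\ell_b'-\bar p_b-w_b)\Big\}.\tag{5}
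$$
Then $\Delta(\epsilon)>0$ if and only if $Q^\epsilon\subset\mathcal F$. The function $\Delta$ is continuous and strictly increasing. It is negative for small $\epsilon$ and positive for large $\epsilon$. Let $\epsilon^*$ be its unique zero.

We first construct a batch rule for one position. Such a rule hires applicant $i$ with probability $g_i(y)$, where $y$ is the vector of reports. It is *symmetric* if it is unchanged by relabeling applicants within a level. Let $\bar c$ denote the average of $c_{b_i}(x_i)$ over the pool.

**Lemma 1.** *Let $\epsilon>\epsilon^*$ and $\eta>0$. There are constants $C\ge1$ and $\gamma_0>0$ with the following property. For every large $N$, all level counts $N_b\ge\nu N$ summing to $N$, and every $\gamma\in[0,\gamma_0]$, there is a symmetric batch rule with $0\le g_i\le C/N$ such that, on every pool with these counts and with $q\in Q$,*
$$D=-\gamma\bar c,\qquad \text{accuracy}\ \ge\ \mathrm{OPT}(q)-\eta-O(\gamma)-o(1).$$
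*The error terms are uniform.*

A symmetric rule is a table of $O(N^B)$ numbers, and these requirements are linear in the table. The rule can therefore be found by linear programming.

**Pool-wise ES algorithm.** Widen the intervals $I_b$ slightly, keeping $\Delta(\epsilon)>0$, and replace $\nu$ by $\nu/2$. Use Lemma 1 for these parameters, with
$$n'=\lceil\sqrt{mn}\,\rceil,\qquad \delta=\frac1m\,\mathbb E\big(m-\mathrm{Bin}(n',1/C)\big)_+,\qquad\gamma=\frac{\delta}{1-\delta}.$$

1. Collect one randomized response from each arrival. Reject the first $n-m-n'$ arrivals.
2. At each of the next $n'$ times $t$, evaluate the batch rule on the first $t$ arrivals. If it gives the current applicant probability $g$, *mark* her with probability $tg/C$. Hire marked applicants while positions remain.
3. Fill any remaining positions with the earliest of the last $m$ arrivals.

Hires are assigned to positions in a uniformly random order drawn in advance.

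**Theorem 2.** *Let $1\le m=o(n)$.*

(a) *If $\epsilon<\epsilon^*$, then for all large $n$ no $\epsilon$-locally private rule, sequential or batch, satisfies pool-wise ES.*

(b) *If $\epsilon>\epsilon^*$, then for all large $n$ the algorithm above satisfies pool-wise ES. With $\eta\to0$ sufficiently slowly, its accuracy is at least $\mathrm{OPT}(q)-o(1)$, uniformly over admissible pools.*

(c) *If $\epsilon>\epsilon^*$, any $\epsilon$-locally private rule with zero disparity on an admissible pool has accuracy at most $\mathrm{OPT}(q)+o(1)$ on it. This holds even for a batch rule that knows $q$.*

**Corollary 2.** *Suppose $B=1$, $r_{1,0}=r_{1,1}$, and $I_1=[p,1-p]$. Then*
$$
\sinh\epsilon^*=\frac1p\quad\text{if }p\le\frac1{\sqrt8},\qquad\qquad \sinh\frac{\epsilon^*}2\,\tanh\frac{\epsilon^*}2=\sqrt{1-4p^2}\quad\text{if }p\ge\frac1{\sqrt8}.
$$

### 4.3 Approximate fairness, a trusted curator, and arrival order

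A *centrally* $\epsilon$-private rule sees the true attributes, and only the identity of its hire must be $\epsilon$-differentially private. Every locally private rule is centrally private.

Define $\Delta_0$ as in (5), with $p_b$ and $p_b'$ in place of $\bar p_b-w_b$ and $\bar p_b+w_b$. Let $\epsilon_0=\inf\{\epsilon>0:\Delta_0(\epsilon)>0\}$. Since $\Delta_0>\Delta$, we always have $\epsilon_0<\epsilon^*$.

**Theorem 3.** *Let $m=1$ and let $n$ be large.*

(a) *If $\epsilon<\epsilon_0$, every centrally $\epsilon$-private rule has $|D|=\Omega(1)$ on some admissible pool.*

(b) *If $\epsilon>\epsilon_0$, some centrally $\epsilon$-private batch rule satisfies pool-wise ES. Also, some $\epsilon$-locally private sequential rule has $|D|=o(1)$ uniformly over admissible pools.*

Thus, between $\epsilon_0$ and $\epsilon^*$, one can have perfect fairness with a curator or approximate fairness without one, but not perfect fairness without one.

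The last theorem shows why we assume a random arrival order.

**Theorem 4.** *In the setting of Corollary 2, let $m=1$ and $n\ge2\lceil pn\rceil+1$. For any finite $\epsilon$, no centrally $\epsilon$-private sequential rule has $D=0$ on every admissible pool in every fixed order.*

## 5 Numerical Example

Table 1 evaluates the thresholds in the setting of Corollary 2, where $\epsilon_0=\ln\frac{1-p}{p}$.

*Table 1: Privacy thresholds when each group forms at least a fraction $p$ of the pool.*

| $p$ | 0.05 | 0.10 | 0.25 | 0.40 | 0.49 |
|---|---|---|---|---|---|
| $\epsilon_0$ (curator, or approximate ES) | 2.94 | 2.20 | 1.10 | 0.41 | 0.04 |
| $\epsilon^*$ (local privacy and perfect ES) | 3.69 | 3.00 | 2.09 | 1.61 | 0.91 |

As $p\to0$, the gap tends to $\ln2$. As $p\to1/2$, the ratio diverges, because $\epsilon_0\sim2(1-2p)$ while $\epsilon^*\sim2(1-4p^2)^{1/4}$. At the threshold for $p=0.49$, exact fairness on shares in $[0.49,0.51]$ forces asymptotic fairness on the much wider range of about $(0.29,0.71)$.

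**Limitation and Negative Societal Impact:** 1) We treat two groups, finitely many levels, and known qualification probabilities. Errors in those probabilities, or a pool outside the stated intervals, void the exact guarantee. 2) We do not quantify how large $n$ must be, and we do not settle the single value $\epsilon=\epsilon^*$. 3) The algorithm hires only near the end of the sequence, so it should not be used where applicants can choose their arrival times.

## A Appendix

### A.1 On locally private rules

Fix the levels. For a function $g$ of the reports, write $(Tg)(x)=\mathbb E[g(y)\mid x]$. Viewing $K$ as a symmetric $2\times2$ matrix, we have $T=K^{\otimes n}$ and
$$K^{-1}=\frac1\rho\begin{pmatrix}\theta&\theta-1\\ \theta-1&\theta\end{pmatrix}.$$
For a function $F$ of the attributes, put $\|F\|_*=\|T^{-1}F\|_\infty$. We use two properties of this norm.

- **(N1)** Fixing some coordinates of $x$ does not increase $\|F\|_*$, since it averages $T^{-1}F$ over the corresponding reports.
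- **(N2)** Multiplying $F$ by $\phi(x_i)$, where $|\phi|\le1$, increases $\|F\|_*$ by a factor of at most $1/\rho$. Indeed, it applies $K^{-1}\operatorname{diag}(\phi)K$ to one coordinate of $T^{-1}F$.

Every $\epsilon$-locally private protocol can be simulated from randomized responses [12]. We recall the argument. The density of a transcript, relative to its law at $x=0$, factors as $\prod_i\phi_i(x_i)$ with $e^{-\epsilon}\le\phi_i(1)/\phi_i(0)\le e^\epsilon$. These inequalities say that $K^{-1}\phi_i\ge0$. The integral of $\prod_i(K^{-1}\phi_i)(y_i)$ over transcripts is $(T^{-1}1)(y)=1$. Sampling a transcript from this density, given $y$, reproduces the protocol.

Now average over the arrival order and over a uniformly chosen position. Every locally private rule becomes a symmetric batch rule $g$ for one position, with the same accuracy and with average disparity
$$D(x)=\sum_ic_{b_i}(x_i)\,(Tg_i)(x).\tag{6}$$
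By (N2), $\|D\|_*\le n/\rho$.

### A.2 An equilibrium measure

We identify a vector in $\mathbb R^{n+1}$ with its generating polynomial. Put $u(z)=\theta+(1-\theta)z$ and $v(z)=1-\theta+\theta z$, so that $P_j=u^{n-j}v^j$. Let $j_0=\lceil pn\rceil$ and $j_1=\lfloor p'n\rfloor$. Since $u$ and $v$ are linearly independent,
$$V_n=\{u^{n-j_1}v^{j_0}\tilde P:\ \tilde P\text{ real},\ \deg\tilde P\le j_1-j_0\}.\tag{7}$$
On the unit circle $\mathbb T$ we have $|u|=|v|$.

**Lemma 2.** *There are a positive measure $\mu$ on $\mathbb T$ and a constant $C_0$ with the following properties. The measure has mass $1-\lambda$, bounded density, and support $S=\{e^{i\vartheta}:|\vartheta|\le\vartheta_0\}$ for some $\vartheta_0\in(0,\pi]$. The function*
$$U(z)=(1-p')\log|u(z)|+p\log|v(z)|+\int\log|z-\zeta|\,d\mu(\zeta)-C_0$$
*is continuous near $\mathbb T$, vanishes on $S$, and is nonpositive on $\mathbb T$. Moreover,*
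$$U(e^{h+i\vartheta})=\sigma(\bar p)h+(\rho w+o(1))|h|\qquad\text{as }(h,\vartheta)\to(0,0).\tag{8}$$

*Proof.* We construct $\mu$ with a continuous angular density $\mu'$ satisfying $\pi\mu'(0)=\rho w$. Continuity of $U$ near $\mathbb T$ then follows from boundedness of the density.

**Case 1: $\lambda\le\rho$.** Put $t=e^{-\epsilon}$ and
$$\mu'(\varphi)=\frac1{2\pi}\Big(1-\lambda+2\lambda\operatorname{Re}\frac{te^{i\varphi}}{1+te^{i\varphi}}\Big).$$
Its mass is $1-\lambda$, its minimum is $(1-\lambda/\rho)/(2\pi)\ge0$, and $\pi\mu'(0)=(1-\lambda\rho)/2$. The expansion $\log|e^{i\vartheta}-e^{i\varphi}|=-\sum_{k\ge1}\cos(k(\vartheta-\varphi))/k$ shows that its potential on $\mathbb T$ is $-\lambda\log|1+tz|$. Since $u=\theta(1+tz)$, the function $U$ is constant on $S=\mathbb T$. Choose $C_0$ to make it zero.

**Case 2: $\lambda>\rho$.** Use the coordinate $\omega=\tan(\vartheta/2)$. If $\zeta\in\mathbb T$ has coordinate $\omega'$, then
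$$|u(z)|^2=\frac{1+\rho^2\omega^2}{1+\omega^2},\qquad |z-\zeta|=\frac{2|\omega-\omega'|}{\sqrt{(1+\omega^2)(1+\omega'^2)}}.$$
Hence, on $\mathbb T$ and up to a constant,
$$U=\int\log|\omega-\omega'|\,d\mu-\tfrac12\log(1+\omega^2)+\tfrac\lambda2\log(1+\rho^2\omega^2).$$
Set
$$A^2=\frac{1-\lambda^2}{\lambda^2-\rho^2},\qquad k_0=\frac1{\sqrt{1+A^2}}=\frac{\lambda}{\sqrt{1+\rho^2A^2}},\qquad \Pi(\omega)=\frac1{1+\omega^2}-\frac{\rho^2}{1+\rho^2\omega^2}.$$
The function $\Pi$ is positive on $\mathbb R$ and is $O(\omega^{-4})$ at infinity. Consider
$$\mathcal C(\omega)=\frac{\omega}{1+\omega^2}-\frac{\lambda\rho^2\omega}{1+\rho^2\omega^2}-k_0\Pi(\omega)\sqrt{\omega^2-A^2},$$
where the root is analytic off $[-A,A]$ and asymptotic to $\omega$. The two expressions for $k_0$ show that the poles at $\pm i$ and $\pm i/\rho$ cancel. Also, $\mathcal C(\omega)\sim(1-\lambda)/\omega$ at infinity.

By Cauchy's formula, $\mathcal C(\omega)=\int d\mu(\omega')/(\omega-\omega')$ for the positive measure
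$$d\mu=\frac{k_0}{\pi}\,\Pi(\omega)\sqrt{A^2-\omega^2}\,d\omega\quad\text{on }[-A,A],$$
which therefore has mass $1-\lambda$. Taking real parts gives $dU/d\omega=0$ on $(-A,A)$ and $dU/d\omega<0$ for $\omega>A$. Since $U$ is even in $\omega$, a suitable $C_0$ gives $U=0$ on $S$ and $U\le0$ on $\mathbb T$. Finally, $d\omega/d\vartheta=1/2$ at zero, so
$$\pi\mu'(0)=\tfrac12k_0A(1-\rho^2)=\tfrac12\sqrt{(1-\lambda^2)(1-\rho^2)}.$$

It remains to prove (8). For $z=e^{h+i\vartheta}$,
$$\partial_h\log|z-\zeta|=\frac12+\frac{|z|^2-1}{2|z-\zeta|^2}.$$
By the convergence of Poisson integrals, as $(h,\vartheta)\to(0^\pm,0)$,
$$\partial_hU\to(1-p')(1-\theta)+p\theta+\tfrac12(1-\lambda)\pm\pi\mu'(0)=\sigma(\bar p)\pm\rho w .$$
Integrating from $h=0$, where $U=0$, gives (8). ∎

### A.3 Proofs

**Proof of Theorem 1(i).** Write $\sigma=\sigma(q)$ and $P(z)=(1-\sigma+\sigma z)^n$. We have $|\sigma-\sigma(\bar p)|<\rho w$, and $0<\sigma<1$ by (2).

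Place $j_1-j_0+1$ distinct nodes $\zeta_k\in S$ at equally spaced quantiles of $\mu$, and put
$$\Phi(z)=e^{-nC_0}u^{n-j_1}v^{j_0}\prod_k(z-\zeta_k).$$
The counting measure of the nodes, divided by $n$, converges weakly to $\mu$. Thus $n^{-1}\log|\Phi|\to U$ uniformly on compact sets that avoid $S$ and the zeros of $uv$.

We also have $\max_{\mathbb T}|\Phi|\le e^{o(n)}$. To see this, bound $\log|z-\zeta|$ above by the continuous kernel $\max\{\log|z-\zeta|,-L\}$. Let $n\to\infty$ and then $L\to\infty$. Both limits are uniform on $\mathbb T$, the second because $\mu$ has bounded density. Then use $U\le0$.

For small $\xi>0$, let
$$\mathcal O=\{e^{h+i\vartheta}:|h|<\xi,\ |\vartheta|<\vartheta_0+\xi'\},\qquad \xi'\in\{\xi,2\xi\}.$$
If $S=\mathbb T$, take the whole annulus $|h|<\xi$ instead. We claim that
$$\log|1-\sigma+\sigma\zeta|<U(\zeta)\quad\text{on }\partial\mathcal O.\tag{9}$$
For $\vartheta$ in a small fixed neighborhood of zero, the left side is at most $\sigma h+O(h^2)$, so (9) follows from (8). On the rest of $S$, the left side is bounded above by a negative constant and $U=0$. Continuity then gives (9) on the rest of $\partial\mathcal O$ for small $\xi$. Fix such a $\xi$. Then $|P/\Phi|\le e^{-\Omega(n)}$ on both contours.

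By (7), the interpolant
$$P^*(z)=\Phi(z)\sum_k\frac{P(\zeta_k)}{\Phi'(\zeta_k)(z-\zeta_k)}$$
lies in the complex span of $V_n$. For each $z\in\mathbb T$, at least one of the two contours stays a fixed positive distance from $z$. For that contour, the residue theorem gives
$$\frac{\Phi(z)}{2\pi i}\oint_{\partial\mathcal O}\frac{P(\zeta)}{\Phi(\zeta)}\frac{d\zeta}{\zeta-z}=\mathbf 1\{z\in\mathcal O\}P(z)-P^*(z).$$
The left side is $e^{-\Omega(n)}$. If $z\notin\mathcal O$, then $z$ is bounded away from $1$, so $|P(z)|\le e^{-\Omega(n)}$ too. Hence $\max_{\mathbb T}|P-P^*|\le e^{-\Omega(n)}$. The same bound holds for each of the $n+1$ coefficients. Taking real parts of the coefficients of $P^*$ completes the proof. ∎

**Proof of Theorem 1(ii).** Regard $\chi$ as a function of $s/n$. For some $\xi>0$, it vanishes within distance $\rho w+\xi$ of $\sigma(\bar p)$. For a Laurent polynomial $P$, write $\langle\chi,P\rangle=\sum_s\chi(s/n)[z^s]P$. By $\ell^1$–$\ell^\infty$ duality, it suffices to prove
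$$|\langle\chi,P\rangle|=O(n^{-M})\qquad\text{for all }P\in V_n\text{ with }\|P\|_1\le1 .$$

Write $P=u^{n-j_1}v^{j_0}\tilde P$. The function
$$\log|\tilde P(z)|-n\int\log|z-\zeta|\,d\mu(\zeta)+nC_0$$
is subharmonic off $S$. It is bounded above at infinity, since $\deg\tilde P\le n(1-\lambda)$. On $S$ it is at most $O(1)$, since $|P|\le1$ and $U=0$ there. By the maximum principle,
$$|P(z)|\le O(1)\,e^{nU(z)}\quad\text{near }\mathbb T.\tag{10}$$

Let $\Lambda(z)=((2+z+z^{-1})/4)^n$. We claim that, for a sufficiently small fixed $h$ of either sign and for $1\le k\le M$,
$$\max_{|z|=e^h}|P\Lambda^k|\le O(1)\exp\big(n[\sigma(\bar p)h+(\rho w+\xi/2)|h|]\big).\tag{11}$$
For $\arg z$ in a small fixed neighborhood of zero, this follows from (8), (10), and $|\Lambda|\le e^{nh^2/4}$. Elsewhere, $|P|\le e^{n|h|}$, while $|\Lambda|$ decays exponentially at a rate bounded away from zero as $h\to0$. This proves (11).

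Apply Cauchy's coefficient estimate to (11) with both signs of $h$. Every coefficient of $P\Lambda^k$ with $|s/n-\sigma(\bar p)|\ge\rho w+\xi$ is $O(e^{-n\xi|h|/2})$. There are $O(n)$ coefficients, so $|\langle\chi,P\Lambda^k\rangle|\le e^{-\Omega(n)}$. Expanding $(1-\Lambda)^M$ gives
$$|\langle\chi,P\rangle|\le|\langle\chi,P(1-\Lambda)^M\rangle|+e^{-\Omega(n)}.$$

Now $\Lambda$ is the generating function of a centered random variable $X$ of variance $n/2$. The adjoint of multiplication by $1-\Lambda$ maps $\chi$ to $\chi-\mathbb E\chi(\cdot+X/n)$. This operator commutes with differentiation, and its output is bounded by $\|\chi''\|_\infty/(4n)$. Applying it $M$ times bounds the remaining term by $\|\chi^{(2M)}\|_\infty(4n)^{-M}$. ∎

**Proof of Corollary 1.** For existence, choose a smooth $\phi$ that equals the identity near $I^\epsilon$ and takes values in a compact subset of the interior of $J$. Apply Theorem 1(ii) to $q-\phi(q)$, cut off outside the range of $\hat q$. This gives a null function $\beta=\hat q-\phi(\hat q)+o(1)$. The estimator $\hat q-\beta$ is unbiased and takes values in $J$ for large $n$.

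Conversely, by Section A.1 and averaging, any such estimator gives an unbiased $J$-valued function $\phi(s)$. Then $\phi-\hat q$ is bounded and null. By Theorem 1(i), the mean of $\phi$ under $\mathrm{Bin}(n,\sigma(q))$ is $q+o(1)$ for each interior point $q$ of $I^\epsilon$. If $I^\epsilon\not\subset J$, some such $q$ lies outside $J$, which is a contradiction for large $n$. ∎

**Proof of Lemma 1.** We start from a smooth plug-in rule, reduce its error to $O(N^{-3})$ in the norm $\|\cdot\|_*$, and then cancel the error exactly. All estimates are uniform in $\gamma$ and in the level counts. Functions of $q$ are needed only on a fixed bounded region and can be cut off outside it.

*Step 1: a smooth rule.* There is a smooth map $\alpha$ from $\mathcal F$ to strictly positive probability vectors such that
$$\alpha(q)\cdot d(q)=0,\qquad \alpha(q)\cdot\kappa(q)>\mathrm{OPT}(q)-\eta .$$
Indeed, at a given point, mix an optimizer of (3) with a small amount of a strictly positive feasible vector. Nearby, restore the constraint smoothly by moving mass between two types whose values of $d$ have opposite signs. The conditions are convex in $\alpha$, so a partition of unity joins these local choices.

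Put $f_{b,1}(q)=(N_b/N)\sigma(q_b)$ and $f_{b,0}(q)=(N_b/N)(1-\sigma(q_b))$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, compactly supported in $\mathcal F$, and equal to $1$ on an open set $W\supset Q^\epsilon$. Define
$$G^0_\tau=\psi\,\alpha_\tau/f_\tau+1-\psi .\tag{12}$$
These functions lie between two positive constants and have bounded derivatives. They satisfy $\sum_\tau f_\tau G^0_\tau=1$ everywhere.

Let $\hat q$ be the vector of debiased shares, so that $f_\tau(\hat q)$ is the fraction of applicants of type $\tau$. Any $G\ge0$ with $\sum_\tau f_\tau G_\tau=1$ defines a symmetric batch rule
$$g_i(y)=G_{b_i,y_i}(\hat q)/N .$$

*Step 2: three corrections.* Let $\Theta_b=K^{-1}\operatorname{diag}(c_b)K$. Applying $T^{-1}$ to (6) gives $T^{-1}D=(LG)(\hat q)$, where
$$(LG)(q)=\sum_{b}\sum_{y,y'\in\{0,1\}}f_{b,y}(q)\,\Theta_b(y,y')\,G_{b,y'}\Big(q+\frac{y'-y}{\rho N_b}\mathbf e_b\Big).$$
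Write $L=L_0+L_1$, where $L_0$ omits the shifts. The row vector $(f_{b,y})_y$ equals $(N_b/N)(1-q_b,q_b)K$. Therefore
$$L_0G=\sum_\tau f_\tau d_\tau G_\tau\quad\text{on }\mathcal F.$$
By the mean value theorem, the derivatives of $L_1G$ of order $k$ at $q$ are bounded by $O(1/N)$ times the derivatives of $G$ of order at most $k+1$ within distance $O(1/N)$ of $q$.

The function $\bar d=\sum_\tau f_\tau d_\tau$ is affine in $q$, and $T^{-1}\bar c=\bar d(\hat q)$. On $\mathcal F$ the $d_\tau$ are not all equal, so we can define
$$Z_\tau=\frac{d_\tau-\bar d}{\sum_{\tau'}f_{\tau'}(d_{\tau'}-\bar d)^2}.$$
Then $\sum_\tau f_\tau Z_\tau=0$ and $L_0Z=1$. Let $\phi$ be a smooth cutoff compactly supported in $W$ and equal to $1$ on an open set $W'\supset Q^\epsilon$. Define recursively
$$R^k=LG^k+\gamma\bar d,\qquad G^{k+1}=G^k-\phi R^kZ .$$
Each $G^k$ satisfies $\sum_\tau f_\tau G^k_\tau=1$, and
$$R^{k+1}=(1-\phi)R^k-L_1(\phi R^kZ).$$
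On $W$ we have $L_0G^0=0$. Induction now gives the following bounds for $k\le3$, each also valid for derivatives of every fixed order:

- $R^k=O(1)$ on the whole region;
- $R^k=O(\gamma+1/N)$ on $W$;
- $R^k=O(N^{-k})$ on each compact subset of $W'$.

In particular, $G^3=G^0+O(\gamma+1/N)$. For small $\gamma_0$ and large $N$, it lies between two positive constants. Let $g$ be the rule defined by $G^3$, and let $D$ be its disparity. Then $T^{-1}(D+\gamma\bar c)=R^3(\hat q)$.

*Step 3: removing the error outside $Q^\epsilon$.* Call a function $\beta$ of the report counts $(s_b)$ *null* if $T\beta=0$ on all pools with composition in $Q$. We claim that if a smooth $\chi$ with bounded derivatives vanishes on a fixed neighborhood of $Q^\epsilon$, then $\chi(\hat q)$ is within $O(N^{-3})$ of a null function.

Choose cutoffs $\phi_b(q_b)$, equal to $1$ near $I_b^\epsilon$, whose product is supported in that neighborhood. Then
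$$\chi=\sum_b\chi\,(1-\phi_b)\prod_{b'<b}\phi_{b'} .$$
Apply Theorem 1(ii) to the $b$-th term as a function of $s_b$, for each fixed value of the other counts. The counts are independent given $x$, so the resulting functions are null. This proves the claim.

Using a cutoff supported in $W'$, split $R^3$ into a part of size $O(N^{-3})$ and a part that vanishes near $Q^\epsilon$. The claim gives
$$R^3(\hat q)=\beta+E,\qquad \beta\text{ null},\qquad\|E\|_\infty=O(N^{-3}).$$

Since $\Delta(\epsilon)>0$, neither $(0,\dots,0)$ nor $(1,\dots,1)$ belongs to $Q^\epsilon$. Apply the claim to disjoint bump functions around these two points. By the law of large numbers, we get bounded null functions $\beta^0,\beta^1$ with
$$(T\beta^a)(a',\dots,a')=\mathbf 1\{a=a'\}+o(1).$$
Moving $O(N^{-3})$ multiples of them from $E$ to $\beta$, we may assume that $TE$ vanishes at both constant attribute vectors. Thus $F=TE$ satisfies
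$$F=D+\gamma\bar c\ \text{ whenever }q\in Q,\qquad \|F\|_*=O(N^{-3}),\qquad F(0,\dots,0)=F(1,\dots,1)=0 .$$

*Step 4: exact cancellation.* For $2\le k\le N$ and $a\in\{0,1\}$, put
$$F_{k,a}(x)=F(a,x_2,\dots,x_{k-1},1-a,a,\dots,a)-F(a,x_2,\dots,x_{k-1},a,a,\dots,a),$$
$$H_k(x)=\sum_a\mathbf 1\{x_1=a,\ x_k=1-a\}\,\frac{F_{k,a}(x)}{c_{b_k}(1-a)-c_{b_1}(a)} .$$
The two terms in each denominator have opposite signs, so the denominator has magnitude at least $2\min r_{b,a}$. By (N1) and (N2), $\|H_k\|_*=O(N^{-3})$.

Change the coordinates of $(x_1,\dots,x_1)$ to those of $x$ one at a time. Since $F$ vanishes at the starting point, telescoping gives
$$F(x)=\sum_{k\ge2}\big(c_{b_k}(x_k)-c_{b_1}(x_1)\big)H_k(x).$$
Set $H_1=-\sum_{k\ge2}H_k$. Then
$$\sum_iH_i=0,\qquad\sum_ic_{b_i}(x_i)H_i=F,\qquad\|H_i\|_*=O(N^{-2}).$$
Replace $g_i$ by $g_i-T^{-1}H_i$. These numbers still sum to one. Since each $g_i$ is of order $1/N$, they lie in $[0,C/N]$ for large $N$. By (6), the new disparity is $D-F$, which equals $-\gamma\bar c$ whenever $q\in Q$. Averaging over relabelings within levels restores symmetry and preserves these properties.

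*Step 5: accuracy.* The final rule satisfies $Ng_i=G^0_{b_i,y_i}(\hat q)+O(\gamma+1/N)$. On a pool with composition $q\in Q$, Chebyshev's inequality shows that
$$\hat q-q\to0,\qquad \frac1N\sum_{i:(b_i,y_i)=\tau}r_{b_i,x_i}-f_\tau(q)\kappa_\tau(q)\to0$$
in probability, uniformly over pools. By (12), the accuracy is $\alpha(q)\cdot\kappa(q)+O(\gamma)+o(1)$. ∎

**Proof of Theorem 2(a).** We have $\Delta(\epsilon)<0$. By exchanging the groups if necessary, assume that $\bar p_b-w_b<\ell_b$ for every $b$. Choose $q_b\in(0,\ell_b)$ in the interior of $I_b^\epsilon$. Then $d_\tau(q)<0$ for all $\tau$.

Take level counts as equal as possible, and suppose a rule satisfies pool-wise ES. By Section A.1, we may take it to be a symmetric batch rule $g$. Then $T^{-1}D$ is a function of the report counts and is bounded by $n/\rho$. Pool-wise ES says that it is orthogonal to $\bigotimes_bV_{n_b}$, where the $b$-th factor is built from $I_b$.

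Now draw the attributes independently, with mean $q_b$ at level $b$. The report counts have law $\bigotimes_b\mathrm{Bin}(n_b,\sigma(q_b))$. By Theorem 1(i), this law is within $e^{-\Omega(n)}$ of $\bigotimes_bV_{n_b}$ in $\ell^1$. Therefore $\mathbb ED(x)\to0$.

On the other hand, independence gives $\mathbb E[c_{b_i}(x_i)\mid y]=d_{b_i,y_i}(q)$. Hence
$$\mathbb ED(x)=\mathbb E\sum_ig_i(y)\,d_{b_i,y_i}(q)\le\max_\tau d_\tau(q)<0 .$$
The last bound does not depend on $n$, so this is a contradiction for large $n$. ∎

**Proof of Theorem 2(b).** The algorithm is sequential, fills all positions, and uses one randomized response per applicant. Since $n'/m\to\infty$, we have $\delta\to0$, and so $\gamma\le\gamma_0$ for large $n$.

Fix an admissible pool, and let $S_t$ be the set of the first $t$ arrivals. In step 2 we have $n-t=o(n)$. For every arrival order, the composition of $S_t$ is therefore within $o(1)$ of $q$, and Lemma 1 applies to $S_t$ with the widened parameters. Write $g^{S_t}$ for the resulting rule. By symmetry, it does not depend on the order within $S_t$.

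Condition on all reports, and reveal the arrivals and marks backward in time. Given everything after time $t$, the set $S_t$ is known and arrival $t$ is uniform in it. The conditional probability that applicant $i$ arrives at time $t$ and is marked is
$$\frac1t\cdot\frac{t\,g_i^{S_t}(y)}C=\frac{g_i^{S_t}(y)}C .$$
Summing over $i$ gives $1/C$. Consequently, the marks before any time $t$ are i.i.d. Bernoulli$(1/C)$ variables, independent of the reports and of all arrivals and marks from time $t$ onward.

It follows that, given a hire at time $t$ in step 2, the hired applicant has the law of the batch rule's choice on a uniformly random $t$-subset. The average of $c_{b_i}(x_i)$ over that subset has expectation $\bar c$, so this hire has disparity $-\gamma\bar c$. A hire in step 3 is a uniformly random applicant and has disparity $\bar c$.

The expected numbers of hires in the two steps are $(1-\delta)m$ and $\delta m$. Positions are assigned uniformly, so each position has disparity
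$$-(1-\delta)\gamma\bar c+\delta\bar c=0 .$$
The same decomposition and the continuity of $\mathrm{OPT}$ give accuracy at least $\mathrm{OPT}(q)-\eta-o(1)$. This holds for each fixed $\eta$, so we may let $\eta\to0$ sufficiently slowly. ∎

**Proof of Theorem 2(c).** Reduce to a symmetric batch rule as in Section A.1. Given the reports, it treats all applicants of one type equally. The averages of $c_{b_i}(x_i)$ and $r_{b_i,x_i}$ over type $\tau$ differ from $d_\tau(q)$ and $\kappa_\tau(q)$ by $o(1)$ in probability, uniformly over admissible pools. Let $\alpha$ be the law of the hired type. The disparity is then $\alpha\cdot d(q)+o(1)$, and the accuracy is $\alpha\cdot\kappa(q)+o(1)$. Since the disparity is zero, (4) gives the result. ∎

**Proof of Corollary 2.** Here $\lambda=2p$, $\bar p=1/2$, and $\ell_1=1-\ell_1'=(1-\rho)/2$. Thus $\Delta=\rho/2-w$.

In the first case of (1), the equation $\Delta=0$ reads $1/\rho-\rho=2p$. This is $\sinh\epsilon=1/p$, and its solution satisfies $\lambda\le\rho$ exactly when $p\le1/\sqrt8$. In the second case it reads $\rho^2/\sqrt{1-\rho^2}=\sqrt{1-4p^2}$, which is the second formula. ∎

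**Proof of Theorem 3.** (a) We have $\Delta_0(\epsilon)<0$, so by symmetry we may assume $p_b<\ell_b$ for all $b$. Draw attributes independently, with means $q_b<\ell_b$ in the interior of $I_b$. Let $\pi_i(a)$ be the probability of hiring $i$ given $x_i=a$. Privacy and independence give $\pi_i(1)\le e^\epsilon\pi_i(0)$, and hence $\sum_i\pi_i(0)\ge e^{-\epsilon}$. Therefore
$$\mathbb ED\le-e^{-\epsilon}\min_b\big[(1-q_b)r_{b,0}-e^\epsilon q_br_{b,1}\big]<0 .$$
With nearly equal level counts, the pool is admissible with probability $1-o(1)$. Since $|D|\le1$, the claim follows.

(b) Choose $\epsilon'\in(\epsilon_0,\epsilon)$ and define $K$ and $\mathcal F$ using $\epsilon'$. Then $Q\subset\mathcal F$. Construct $G^0$ as in (12), with $\psi=1$ near $Q$. The curator computes the true composition $q$ and hires $i$ with probability
$$\frac1n\sum_yK(y|x_i)\,G^0_{b_i,y}(q).$$
If some public level count is below $\nu n$, the curator hires uniformly instead.

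These probabilities sum to $\sum_\tau f_\tau G^0_\tau=1$. On $Q$ the disparity is $\alpha\cdot d=0$. Since $G^0$ is Lipschitz and bounded below, changing one attribute changes each probability by a factor of at most $e^{\epsilon'}(1+O(1/n))\le e^\epsilon$.

For the local rule, run the sequential algorithm with the uncorrected batch rule $g_i=G^0_{b_i,y_i}(\hat q)/N$. The calculation in Step 5 of Lemma 1, with $c$ in place of $r$, shows that this batch rule has disparity $o(1)$ near $Q$. The decomposition in the proof of Theorem 2(b) then gives $|D|=o(1)$. ∎

**Proof of Theorem 4.** Let $k=\lceil pn\rceil$, and consider $k$ zeros followed by $n-k$ ones. By ES, the rule hires among the first $k$ arrivals with probability $1/2$. Thus some later arrival $t$ is hired with positive probability.

Change that applicant's attribute to zero. The pool is still admissible. The first $k$ steps are unchanged, so they already give group 0 probability $1/2$. ES now forces arrival $t$ to be hired with probability zero, which violates $\epsilon$-differential privacy for every finite $\epsilon$. ∎
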